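\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}[prop]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[prop]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator*{\Res}{Res}
\newcommand{\D}{\mathbb{D}}
\newcommand{\C}{\mathbb{C}}

\title{Free Jacobi process with one projection: the integral formula for the inverse flow as a single residue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Demni computed the Taylor coefficients of the local inverse of the flow attached to the free Jacobi process with one projection. By resumming them over four indices, he obtained a contour integral for its derivative. We prove the integral formula without the coefficients and without special functions: the contour surrounds one simple pole, and the chain rule gives the residue. The formula holds near the origin for every positive time and every rank in $(0,1)$; one of its two forms necessarily excludes the rank $1/2$. We also shorten the computation of the coefficients. Finally, using a theorem of Demni and Hamdi, we extend the formula to each point of the open unit disc, with a small contour that follows the pole.
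\end{abstract}

\maketitle

\section{Background and motivation}

Let $(Y_t)_{t\ge0}$ be a free unitary Brownian motion \cite{Bia1} in a tracial von Neumann algebra $(\mathcal A,\tau)$, and let $P$ be a projection which is $*$-free from it. The operators
\[
J_t=PY_tPY_t^{*}P,\qquad t\ge0,
\]
form the free Jacobi process with one projection \cite{Dem08}. Their spectral distributions depend on $\kappa:=2\tau(P)-1$, which we assume to lie in $(-1,1)$. For $\kappa=0$, Demni, Hamdi and Hmidi \cite{DHH} described them through the distribution of $Y_{2t}$. For general $\kappa$, Demni and Hmidi \cite{DHmi} studied the unitary operator $(2P-1)Y_t(2P-1)Y_t^{*}$, whose moments determine those of $J_t$. They expressed its Herglotz transform along an explicit flow $\psi_{\kappa,t}$, so that recovering this transform amounts to inverting the flow.

The local inversion was carried out by Demni in \cite{Dem15}. After an elementary change of variable, the inverse is a holomorphic function $A$ with $A(0)=1$. Demni first finds its Taylor coefficients, and then sums the series of $zA'(z)$ into a contour integral. The summation goes through an inverse pair of binomial relations, a reduction to Jacobi polynomials, the analytic continuation of their generating function, Cohen's generating function for Laguerre polynomials \cite{Coh}, and a saddle point estimate. The coefficient computation was later used in \cite{DHam} and \cite{Dem17}. In \cite{DHam}, Demni and Hamdi also extended the inverse of the flow to the unit disc $\D$ by L\"owner theory, an approach which Hamdi \cite{Ham} developed for arbitrary pairs of projections. We know of no other derivation of the integral formula.

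The purpose of this note is to show that no summation is needed. The equation defining $A$ can be written
\[
A(z)=G\big(z,\kappa/A(z)\big),
\]
where $G$ is the function that appears in Demni's integrand. It follows that the only pole inside the contour is $w=\kappa/A(z)$, and the derivative of this same equation says that the residue is $zA'(z)$. The argument works for small $|z|$, for all $t>0$ and all $\kappa\in(-1,1)$, and gives both forms of the formula at once. The first form needs $\kappa\ne0$, a restriction which is not stated in \cite{Dem15} but cannot be removed (Remark \ref{rem}).

The formulas of Sections 3 and 4 are Demni's, and several ingredients of our proofs have antecedents. The function $G(\cdot,\kappa)$ occurs in \cite[Remark 3.4]{Dem15} as one part of the Taylor series of $A$. A related functional equation, involving the unknown Herglotz transform, is \cite[Lemma 1]{DHam}. Isolating an implicit function by Rouch\'e's theorem and then taking a residue is the classical proof of Lagrange's formula; see Sokal \cite[Theorem 2.3]{Sok}. What we add is the identification of the pole, which reduces Demni's formula to this classical device.

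Section 2 sets up the inversion problem. Section 3 recovers the Taylor coefficients by a shortened version of Demni's use of Lagrange inversion. Section 4, which can be read directly after Section 2, proves the integral formula. Section 5 is a supplement on points far from the origin.

\section{From the flow to the inversion problem}

Fix $t>0$ and $\kappa\in(-1,1)$; we drop them from the notation. Square roots are principal. The map
\[
\alpha(x):=\frac{x}{(1+\sqrt{1-x})^2}
\]
is conformal from $\C\setminus[1,\infty)$ onto $\D$, with inverse $\alpha^{-1}(z)=4z/(1+z)^2$. Differentiation gives
\begin{equation}\label{dalpha}
x\,\alpha'(x)=\frac{\alpha(x)}{\sqrt{1-x}},\qquad
z\,(\alpha^{-1})'(z)=\frac{1-z}{1+z}\,\alpha^{-1}(z).
\end{equation}

Next, put
\[
\xi(a):=\frac{a-1}{a+1}\,e^{ta},\qquad\text{so that}\qquad
\xi'(a)=\frac{ta^2+2-t}{(a+1)^2}\,e^{ta}.
\]
Let $K$ be the Herglotz transform of the spectral distribution of $Y_{2t}$. It is holomorphic in $\D$ with $K(0)=1$, and Biane \cite[Section 4.2]{Bia2} proved that $\xi(K(y))=y$ for $y\in\D$. This is all we need to know about $K$. It implies that $K(\xi(a))=a$ near $a=1$. It also implies $\xi'(K)K'=1$, so that neither $K'$ nor $tK^2+2-t$ vanishes, and
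\begin{equation}\label{dK}
yK'(y)=\frac{\xi(K(y))}{\xi'(K(y))}=\frac{K(y)^2-1}{tK(y)^2+2-t}.
\end{equation}

For $a$ near $1$, define
\[
\phi(a):=\frac{a^2}{a^2-\kappa^2}\,\alpha^{-1}(\xi(a)),\qquad \Phi:=\alpha\circ\phi .
\]
The flow of \cite{DHmi} is given near the origin by
\begin{equation}\label{flow}
\psi(z)=\Phi\Big(\sqrt{\kappa^2+(1-\kappa^2)s(z)^2}\Big),\qquad s(z):=\frac{1+z}{1-z},
\end{equation}
so inverting $\psi$ near $0$ comes down to inverting $\Phi$ near $1$. Since $\phi(1)=0$ and $\phi'(1)=2e^t/(1-\kappa^2)\neq0$, both $\phi$ and $\Phi$ are invertible near $1$. Our objects of study are
\[
A:=\Phi^{-1}=\phi^{-1}\circ\alpha^{-1},\qquad M(z):=zA'(z).
\]

\section{Taylor coefficients of the local inverse}

\subsection{Two families of polynomials}
Write $[h^N]f$ for the coefficient of $h^N$ in a power series $f$. The Laguerre polynomials are
\begin{equation}\label{Lag}
L_N^{(\beta)}(x):=\sum_{j=0}^N\binom{N+\beta}{N-j}\frac{(-x)^j}{j!}
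=[h^N]\,(1+h)^{N+\beta}e^{-xh}.
\end{equation}
The polynomials $P_n^{(m)}$ of \cite{Dem15} are
\begin{equation}\label{Pol}
P_n^{(m)}(\epsilon):=\sum_{l=0}^n\binom nl\binom{-2l}{m}(-\epsilon)^l
=[h^m]\left(1-\frac{\epsilon}{(1+h)^2}\right)^n .
\end{equation}
In each line, the second equality follows from the binomial theorem.

\subsection{The coefficients}
The next two statements are Proposition 3.1 and Corollary 3.2 of \cite{Dem15}.

\begin{prop}\label{coef}
Near the origin, $\phi^{-1}(x)=1+\sum_{n\ge1}a_nx^n$, where
\[
a_n=\frac{2}{4^nn}\sum_{k=1}^n\binom{2n}{n-k}e^{-kt}
\sum_{m=0}^{k-1}2^mP_n^{(m)}(\kappa^2)\,L_{k-m-1}^{(m+1)}(2kt).
\]
\end{prop}

\begin{proof}
By Lagrange's formula and the binomial theorem,
\[
na_n=\Res_{a=1}\frac{da}{\phi(a)^n}
=\frac1{4^n}\sum_{k=-n}^n\binom{2n}{n-k}
\Res_{a=1}\Big(1-\frac{\kappa^2}{a^2}\Big)^n\frac{da}{\xi(a)^k}.
\]
The terms with $k\le0$ have no pole. For $k\ge1$, substitute $a=1+2h$, so that $\xi(a)=e^te^{2th}h/(1+h)$. By \eqref{Pol}, the residue becomes
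\[
2e^{-kt}\sum_{m=0}^{k-1}2^mP_n^{(m)}(\kappa^2)\,[h^{k-m-1}]\,(1+h)^ke^{-2kth},
\]
and the last factor is $L_{k-m-1}^{(m+1)}(2kt)$ by \eqref{Lag}.
\end{proof}

\begin{cor}\label{series}
Put $b_k:=k4^ka_k$ and
\[
S_n:=\sum_{k=1}^n(-1)^{n+k}\frac{2n}{n+k}\binom{n+k}{n-k}b_k .
\]
Near the origin, $A(z)=1+\sum_{n\ge1}S_nz^n/n$, and hence $M(z)=\sum_{n\ge1}S_nz^n$.
\end{cor}

\begin{proof}
We have $A(z)=1+\sum_{k\ge1}(b_k/k)\,z^k(1+z)^{-2k}$, uniformly near $0$. For $1\le k\le n$,
\[
[z^n]\,\frac{z^k}{(1+z)^{2k}}=(-1)^{n-k}\binom{n+k-1}{2k-1}
=(-1)^{n+k}\frac{2k}{n+k}\binom{n+k}{n-k}.\qedhere
\]
\end{proof}

\section{The contour integral}

Following \cite{Dem15}, set
\[
R=R(z,w):=\sqrt{(1-z)^2+4w^2z},\qquad
y=y(z,w):=\frac{4z(1-w^2)}{(1+z+R)^2}.
\]
The main result below contains Proposition 4.1 and Corollary 4.5 of \cite{Dem15}.

\begin{prop}\label{main}
Let $t>0$, $\kappa\in(-1,1)$ and $r>0$, and let $\gamma$ be the positively oriented circle $|w-\kappa|=r$. If $r<|\kappa|$, then for all $z$ in a neighborhood of the origin,
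\begin{equation}\label{first}
M(z)=(1-z)\frac{\kappa}{2i\pi}\int_\gamma
\frac{K(y)^2-1}{[tK(y)^2+2-t]\,[wK(y)-\kappa]}\,\frac{dw}{wR}.
\end{equation}
For every $r>0$, and for $\kappa=0$ as well, we have in a neighborhood of the origin
\begin{equation}\label{second}
M(z)=(1-z)\frac{1}{2i\pi}\int_\gamma
\frac{K(y)\,[K(y)^2-1]}{[tK(y)^2+2-t]\,[wK(y)-\kappa]}\,\frac{dw}{R}.
\end{equation}
\end{prop}

\begin{proof}
Put $G(z,w):=K(y(z,w))$, and denote its partial derivatives by $G_z$ and $G_w$. As $z\to0$, we have $R\to1$, $y\to0$ and $G\to1$, uniformly for $|w-\kappa|<2r$. In particular, these functions are holomorphic in $(z,w)$ when $|z|$ is small and $|w-\kappa|<2r$. We take $|z|$ small throughout.

\smallskip
\emph{The integrand.} Since $R^2=(1+z)^2-4z(1-w^2)$, we have
\begin{equation}\label{Ry}
R=(1+z)\sqrt{1-(1-w^2)\alpha^{-1}(z)},\qquad
y=\alpha\big((1-w^2)\alpha^{-1}(z)\big).
\end{equation}
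Thus $z\,\partial_zy=(1-z)y/R$ by \eqref{dalpha}, and \eqref{dK} gives
\[
zG_z=\frac{1-z}{R}\cdot\frac{K(y)^2-1}{tK(y)^2+2-t}.
\]
The right-hand sides of \eqref{first} and \eqref{second} are therefore
\begin{equation}\label{unified}
\frac1{2i\pi}\int_\gamma f(w)\,\frac{zG_z(z,w)}{wG(z,w)-\kappa}\,dw,
\end{equation}
with $f(w)=\kappa/w$ and $f(w)=G(z,w)$ respectively. In each case $f$ is holomorphic on and inside $\gamma$.

\smallskip
\emph{The pole.} Let $\omega=\omega(z):=\kappa/A(z)$. This point tends to $\kappa$ as $z\to0$, so it lies inside $\gamma$. The equation $\Phi(A)=z$ reads
\[
\alpha^{-1}(\xi(A))=(1-\omega^2)\,\alpha^{-1}(z).
\]
Applying $\alpha$ and then $K$, and using \eqref{Ry}, we get
\begin{equation}\label{fix}
A(z)=G(z,\omega(z)).
\end{equation}
Hence $\omega$ is a zero of $w\mapsto wG(z,w)-\kappa$, and $f(\omega)=A$ for both choices of $f$. On $\gamma$ we have
\[
|(wG-\kappa)-(w-\kappa)|=|w|\,|G-1|<r=|w-\kappa| .
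\]
By Rouch\'e's theorem, $\omega$ is the only zero on or inside $\gamma$, and it is simple.

\smallskip
\emph{The residue.} Differentiating \eqref{fix}, with $\omega'=-\omega A'/A$, gives $A'=G_z-\omega G_wA'/A$. As $G=A$ at the point $(z,\omega)$, this means that
\begin{equation}\label{chain}
(G+\omega G_w)\,A'=A\,G_z\qquad\text{at }(z,\omega).
\end{equation}
The factor $G+\omega G_w$ is the derivative of $w\mapsto wG-\kappa$ at its simple zero $\omega$. By the residue theorem, \eqref{unified} equals
\[
\frac{A\,zG_z}{G+\omega G_w}=zA'(z)=M(z).\qedhere
\]
\end{proof}

\begin{remark}\label{rem}
At $\kappa=0$ the right-hand side of \eqref{first} vanishes, whereas $A=K$ and $M(z)=zK'(z)$. So \eqref{first} is false in that case, which is covered by \eqref{second} only.

We also point out two misprints at the beginning of \cite[Section 4]{Dem15}. The series of $M$ is printed there from $n=2$, and the inner sum of $b_k$ from $m=1$. They should start from $n=1$ and $m=0$, as in Section 3 above; this is required by the identity $M=z(\Phi^{-1})'$ stated in the same place.
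\end{remark}

\section{Further remarks: away from the origin}

In \cite[Section 5]{Dem15}, the zeros of $wK(y)-\kappa$ are singled out as the obstacle to continuing the integral, since they may cross $\gamma$. We now know that the relevant zero is $\kappa/A(z)$, so we can let the contour follow it.

For this supplement only, we use the following theorem of Demni and Hamdi \cite[Proposition 1]{DHam}: \emph{$\psi$ extends to a conformal map from a subdomain of $\D$ containing $0$ onto $\D$.} Then $s\circ\psi^{-1}$ is univalent in $\D$ and has positive real part. By \eqref{flow},
\[
A^2=\kappa^2+(1-\kappa^2)(s\circ\psi^{-1})^2
\]
extends to a univalent function in $\D$ which omits $(-\infty,\kappa^2]$. Thus $A$, $M$ and $\omega=\kappa/A$ extend to $\D$. We extend $R$, $y$ and $G=K(y)$ by \eqref{Ry} to the open set
\[
\Omega:=\{(z,w)\in\D\times\C:\ (1-w^2)\alpha^{-1}(z)\notin[1,\infty)\}.
\]

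\begin{prop}
Let $t>0$, $\kappa\in(-1,1)$ and $z\in\D$. Then $(z,\omega(z))\in\Omega$. Formula \eqref{second} holds with $\gamma$ replaced by any sufficiently small positively oriented circle centered at $\omega(z)$, and so does \eqref{first} if $\kappa\ne0$.
\end{prop}

\begin{proof}
Put $X:=(1-\kappa^2/A(z)^2)\,\alpha^{-1}(z)$. We first show that $X\notin[1,\infty)$, which is clear if $\kappa=0$. Let $\kappa\neq0$. The functions $A^2$ and $\alpha^{-1}$ are univalent in $\D$, with real Taylor coefficients and a positive derivative at $0$. Their imaginary parts therefore have the sign of $\Im z$. If $z$ is not real, both factors of $X$ lie in the same open half-plane, upper or lower, and so $X\notin[0,\infty)$. If $z$ is real, the first factor lies in $(0,1)$ and the second is less than $1$, so $X<1$.

Hence $(z,\omega(z))\in\Omega$ for all $z\in\D$, and \eqref{fix} and \eqref{chain} hold throughout $\D$ by analytic continuation. Since $\omega^2\ne1$,
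\[
G_z(z,\omega)=K'(\alpha(X))\,\alpha'(X)\,(1-\omega^2)\,(\alpha^{-1})'(z)\neq0 .
\]
As $A\neq0$, \eqref{chain} shows that $G+\omega G_w\ne0$, so $\omega$ is a simple zero of $w\mapsto wG-\kappa$. The first and last steps of the proof of Proposition \ref{main} now apply unchanged to a small circle around $\omega$.
\end{proof}

\end{document}
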